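\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\mathbf w}
\newcommand{\clip}{\operatorname{clip}}

\title{FedTail: Heavy Tails Make Any Number of Local Models Connected}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) fuses local networks by averaging their weights, so it needs them to be connected as a group in the loss landscape. Li et al.\ proposed to obtain such connectivity from a common anchor, with a barrier bound that grows with the number $K$ of clients and with their heterogeneity. We show that both dependences can be removed, and we determine the price. Each client independently rewrites its trained network as a fixed anchor plus a heavy-tailed random perturbation. For every $K$ and arbitrary client networks, the plain weight average then computes the \emph{ensemble}, with expected error $\eps$ at each input. For two-layer ReLU networks of unit path norm, width $O(\eps^{-2}\log(1/\eps))$ suffices in every dimension. This is optimal up to logarithms even for one client. For deep ReLU networks, $\widetilde O(\eps^{-2})$ copies and a fixed head suffice. Heavy tails are necessary: our weights have every moment of order below one, whereas with a deterministic anchor, a finite mean forces $2^{\Omega(1/\eps)}$ parameters in high dimension, in any continuous architecture. Finally, for Gaussian inputs we construct a convex set of weights, at width $O_\eps(d^2)$, that approximates every bias-free network of unit path norm and on which all barriers are at most $2\eps$. No model that is linear in the weights approximates the network on this set.
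\end{abstract}

\section{Introduction}

In federated learning (FL), clients train on their own data and a server averages their weights~\cite{fedavg}. Averaging their \emph{predictions} would be safe, because a convex loss of the ensemble never exceeds the mean loss of its members. Averaging weights has no such guarantee. The networks may have learned unrelated features, and the average of two useful neurons need not be useful.

Li et al.~\cite{gucci} study this problem through linear mode connectivity (LMC). Their hypothesis is that connectivity is transitive: clients that separately connect to one \emph{anchor} become connected as a group. For two-layer networks drawn uniformly from a box around the anchor, they give a bound on the group barrier that increases with the number $K$ of clients and with data heterogeneity. Their experiments suggest that the barrier may level off as $K$ grows. This leads to the following question.

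\begin{quote}
\emph{Can clients that share only an anchor, and that have learned arbitrary features, make the group barrier small at a model size independent of $K$?}
\end{quote}

Two simple approaches fall short. Giving each client its own block of neurons makes the size linear in $K$. Freezing the features makes averaging exact, but gives up feature learning and can cost exponentially many parameters.

We answer the question positively by changing the law of the perturbation around the anchor. Averages of independent perturbations with a finite mean converge to a deterministic limit, and we prove that this forces a model with fixed features. Cauchy perturbations behave differently. An average of independent Cauchy variables is again Cauchy, and its scale is the average of their scales. If a client stores its prediction in the \emph{scale} of a pre-activation, then averaging weights averages predictions. We make four contributions.

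\begin{itemize}[leftmargin=*,nosep]
\item \textbf{FedTail} turns weight averaging of two-layer networks into ensembling, for any number of clients and any fusion weights, at nearly the width needed to approximate one network (Theorem~\ref{thm:shallow} and Proposition~\ref{prop:width}).
\item \textbf{FedTail+} does so for uniform and data-size fusion weights at every depth (Theorem~\ref{thm:deep}).
\item We prove that tail index one is a sharp threshold for deterministic anchors. For arbitrary anchors, we find the exact exponent of $K$ in the weight norm that two-layer networks need (Theorem~\ref{thm:lower}).
\item For Gaussian inputs, we construct a convex region in which all models are connected simultaneously and which is not a kernel regime (Theorem~\ref{thm:basin}).
\end{itemize}

\medskip
Section~\ref{sec:prelim} gives the setting and earlier work. Section~\ref{sec:results} states the results, Section~\ref{sec:methods} describes the two methods, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proof}.

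\section{Preliminaries and Related Works}\label{sec:prelim}

Throughout, $\sigma(t)=\max(t,0)$, $\|\cdot\|$ is the Euclidean norm, $\X$ is the unit ball of $\R^d$, and $\bar x=(x,1)$. The letters $c,C$ denote positive absolute constants.

\subsection{Preliminary of Federated Learning}

Client $i\in[K]$ holds a trained network $f_i$ from a class $\mathcal F$. We assume nothing about its data or its training algorithm. Our basic class $\cB$ consists of the two-layer networks of any finite width with path norm at most one:
\begin{equation}\label{eq:class}
f(x)=\sum_k v_k\sigma(u_k\cdot x+b_k),\qquad \sum_k|v_k|\,(\|u_k\|+|b_k|)\le1 .
\end{equation}
Other norm bounds follow by scaling, and vector outputs can be treated coordinatewise.

\begin{definition}[\textbf{Fusion scheme}]
A scheme consists of an architecture $F:\R^P\times\X\to\R$, a shared random variable $\omega$ called the anchor, and a distribution on $\R^P$ for each pair $(f,\omega)$. Given $\omega$, the clients independently draw encodings $\w_i$ from the distributions for $(f_i,\omega)$. For a probability vector $\lambda$, put
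\[
\w_\lambda=\sum_i\lambda_i\w_i,\qquad f_\lambda=\sum_i\lambda_if_i,\qquad
\Delta_\lambda(x)=F(\w_\lambda,x)-f_\lambda(x).
\]
The scheme is \emph{$(K,\eps)$-faithful} if $\P(|\Delta_\lambda(x)|>\eps)\le1/10$ for $\lambda=(1/K,\dots,1/K)$, all $f_1,\dots,f_K\in\mathcal F$ and all $x\in\X$.
\end{definition}

The server only computes $\w_\lambda$. It does not align, select or retrain anything.

\subsection{Preliminary of Linear Mode Connectivity}

Let $\ell(\cdot,y)$ be convex and $1$-Lipschitz. For a test distribution with $\E|\ell(0,y)|<\infty$, write $\cL(f)=\E\,\ell(f(x),y)$ and $\cL(\w)=\cL(F(\w,\cdot))$.

\begin{definition}[\textbf{Barriers}]
Let $B_\lambda=\cL(\w_\lambda)-\sum_i\lambda_i\cL(\w_i)$. Uniform $\lambda$ gives the group barrier of~\cite{gucci}. For $K=2$, $\sup_\lambda B_\lambda$ is the LMC barrier~\cite{frankle,entezari}.
\end{definition}

Write $\Delta_i=F(\w_i,\cdot)-f_i$. The Lipschitz property and convexity give
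\begin{equation}\label{eq:barrier}
|\cL(\w_\lambda)-\cL(f_\lambda)|\le\E_x|\Delta_\lambda(x)|,\qquad
B_\lambda\le\E_x|\Delta_\lambda(x)|+\sum_i\lambda_i\E_x|\Delta_i(x)| .
\end{equation}
Conversely, take the absolute loss and $|f_i|\le1$. If the fused model loses at most $\eps$ against the mean loss of the $f_i$ at both test points $(x,1)$ and $(x,-1)$, then $|\Delta_\lambda(x)|\le\eps$. So matching the ensemble is exactly what a guarantee for all test distributions requires.

\subsection{Most Related Works}

\textbf{Anchors and alignment.} The closest work is~\cite{gucci}, from which we take the anchor and the group barrier. Common centers for several minima are studied in~\cite{star}. Another route to LMC is to permute neurons~\cite{entezari,rebasin}. Ferbach et al.~\cite{ferbach} prove that this works for wide networks whose neuron distributions are close, a condition that heterogeneous clients need not meet. B\"urgin et al.~\cite{burgin} obtain LMC without alignment by breaking symmetries, and observe that doing so restricts the features available within a norm budget.

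\textbf{Weight averaging and ensembling.} The two agree for models that are linear in their weights, and this approximation is central to analyses of model soups and task arithmetic~\cite{soups,tangent}. FedFisher~\cite{fedfisher} analyzes one-shot fusion of overparameterized two-layer networks trained from a common initialization. Morelli and Eckstein~\cite{partial} move between averaging and ensembling by keeping unmatched neurons, and reach the ensemble at the sum of the widths. Lanzillotta and Hofmann~\cite{oceans} construct large convex regions on which the outputs on a dataset stay constant. We know of no earlier guarantee for plain weight averaging that allows arbitrary learned features at a polynomial size independent of $K$.

\textbf{Sketching.} FedTail uses Indyk's Cauchy sketch of the $\ell_1$ norm~\cite{indyk}. FedTail+ adapts the geometric subsampling and isolation tests of streaming samplers~\cite{fis,jst}. Sketches have been used in FL to compress gradients, which the server then decodes~\cite{fetchsgd}. In our schemes the sketch is itself the network. Appendix~\ref{app:related} credits the other ideas used in the proofs.

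\section{Towards Connectivity of Arbitrarily Large Groups}\label{sec:results}

\subsection{Group Connectivity at a Fixed Size}

\begin{theorem}[\textbf{Two-layer networks}]\label{thm:shallow}
For every $m\ge2$, FedTail is a scheme for $\cB$ with a deterministic anchor, whose architecture is a two-layer ReLU network of width at most $16m$. Its encodings satisfy $\E\|\w\|^p<\infty$ for all $0<p<1$. The following hold for all $d$, all $K$ and all $f_1,\dots,f_K\in\cB$.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $\lambda$ and every $x\in\X$,
\[
\E\,\Delta_\lambda(x)^2\le C\,\frac{\log m}{m}.
\]
\item If a set $S$ of probability vectors spans a linear space of dimension $k$, then
\[
\sup_{x\in\X}\E\sup_{\lambda\in S}|\Delta_\lambda(x)|\le C\log m\sqrt{\frac km},\qquad
\E\sup_{x\in\X,\,\lambda\in S}|\Delta_\lambda(x)|\le C\log m\sqrt{\frac{kd}m}.
\]
\end{enumerate}
\end{theorem}

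\begin{remark}
By~\eqref{eq:barrier}, the expected positive part of the group barrier is $O(\sqrt{\log m/m})$ for every test distribution. The bound contains neither $K$, nor $d$, nor a measure of heterogeneity. Part (b) with $k=2$ controls a whole segment between two clients or two fused models. It also controls the segment from a client to the anchor, which encodes the zero network. Clients do not need to know $K$ or $\lambda$.
\end{remark}

This width is close to the Maurey--Barron width $O(\eps^{-2})$ for approximating one network~\cite{barron}. A standard counting argument shows that little can be saved.

\begin{proposition}\label{prop:width}
Let $\eps\le c$ and $d\ge2\log_2(1/\eps)$. Every $(1,\eps)$-faithful scheme for $\cB$ with a two-layer ReLU architecture has width at least $c\,\eps^{-2}/\log^6(1/\eps)$.
\end{proposition}

Next, let $G(\theta,x)=W_L\sigma(\cdots\sigma(W_1\bar x))$ be a ReLU network with parameters $\theta=(W_1,\dots,W_L)$. Biases are included by carrying a constant coordinate through the layers. Let $\Theta$ be a bounded parameter set with $|G|\le1$ on $\Theta\times\X$, and let $\clip$ be the projection onto $[-1,1]$. Choose $\Lambda$ such that
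\[
|\clip G(\theta',x)-G(\theta,x)|\le\Lambda\|\theta'-\theta\|
\qquad(\theta\in\Theta,\ \theta'\text{ arbitrary},\ x\in\X),
\]
and put $\kappa=2+\Lambda\operatorname{diam}\Theta$. Only $\log\kappa$ will matter. If $\Theta$ lies in the ball of radius $R$ about zero, we may take $\Lambda=2L(R+1)^{L-1}$, so $\log\kappa=O(L\log(R+2))$.

\begin{theorem}[\textbf{Deep networks}]\label{thm:deep}
For $0<\eps<1$, FedTail+ is a scheme for $\{G(\theta,\cdot):\theta\in\Theta\}$ with a deterministic anchor. Its architecture is a ReLU network made of
\[
J=O\big(\eps^{-2}\log(\kappa/\eps)\big)
\]
parallel copies of $G$ and a head of depth $O(1)$ with $\operatorname{poly}(L,J)$ units. Its encodings satisfy $\E\|\w\|^p<\infty$ for all $0<p<1$. For every $K$, all $\theta_1,\dots,\theta_K\in\Theta$ and every $x\in\X$,
\[
\E\left|F\Big(\frac1K\sum_{i=1}^K\w_i,\,x\Big)-\frac1K\sum_{i=1}^KG(\theta_i,x)\right|\le\eps .
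\]
\end{theorem}

The theorem also covers the FedAvg weights $\lambda_i=n_i/\sum_jn_j$: a client with $n_i$ samples uploads the mean of $n_i$ independent encodings.

\subsection{Heavy Tails Are Necessary}

The next result applies to every local procedure that turns a client's function and the anchor into weights. Put $M_p=\sup_{f\in\cB}(\E\|\w\|^p)^{1/p}$, where $\w$ encodes $f$.

\begin{theorem}[\textbf{The threshold at tail index one}]\label{thm:lower}
There is an absolute constant $c_0\in(0,1)$ such that the following hold for $\eps\le c_0$, $d\ge\eps^{-2}$ and $N_\eps=2^{c_0/\eps}$.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that a scheme for $\cB$ has a deterministic anchor and is $(K,\eps)$-faithful for all $K$, and that $F(\cdot,x)$ is continuous for each $x$. If every encoding has $\E\|\w\|<\infty$, then
\[
P+1\ge\eps^2N_\eps .
\]
\item Let $1<p\le2$ and $K\ge5\eps^{-2}$. Consider a $(K,\eps)$-faithful scheme for $\cB$ with any anchor, any number of parameters and $M_p<\infty$. If each $F(\cdot,x)$ is $\Lambda_R$-Lipschitz on $\{\|\w\|\le R\}$, then
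\[
M_p\,\Lambda_{10M_p}\ge\frac{\eps}{50}\min\{K,N_\eps\}^{1-1/p}.
\]
\item For two-layer ReLU networks of unrestricted width, $1<p\le2$ and $5\eps^{-2}\le K\le N_\eps$, the infimum of $M_p^2$ over $(K,\eps)$-faithful schemes for $\cB$ lies between
\[
c\,\eps\,K^{1-1/p}\qquad\text{and}\qquad C_p\,\eps^{-C}K^{1-1/p},
\]
where $C_p$ depends only on $p$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $d=\lceil\eps^{-2}\rceil$ and a deterministic anchor. By Theorems~\ref{thm:shallow} and~\ref{thm:lower}(a), a continuous architecture with $\operatorname{poly}(1/\eps)$ parameters can be faithful for all $K$ with finite $p$-th moments \emph{if and only if $p<1$}. Part (c) shows that extra width and a random anchor do not remove the need for large weights.
\end{remark}

\subsection{A Convex Region with Feature Learning}

The bounds above hold for fusion weights chosen independently of the encodings, or from a low-dimensional family. The strongest form of transitivity asks for one region in which \emph{all} models are connected. If fusion must be accurate at every input, such a region is a linear model in disguise (Lemma~\ref{lem:linear}). For accuracy on average over Gaussian inputs, this is false.

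Let $\cB_0$ consist of the networks~\eqref{eq:class} with all $b_k=0$, viewed as functions on $\R^d$. Let $\|\cdot\|_{\mathcal N}$ be the $L^2$ norm under $\mathcal N(0,I_d)$.

\begin{theorem}[\textbf{A universal convex region}]\label{thm:basin}
For every $0<\eps<1$ and every $d$, there are a two-layer ReLU architecture $F$ of width at most $C(\eps)d^2$ and a deterministic map $f\mapsto\w(f)$ with bounded range such that
\begin{equation}\label{eq:basin}
\Big\|F\Big(\sum_i\lambda_i\w(f_i),\cdot\Big)-\sum_i\lambda_if_i\Big\|_{\mathcal N}\le\eps
\end{equation}
simultaneously for all $K$, all $\lambda$ and all $f_1,\dots,f_K\in\cB_0$. In contrast, for every even $k\ge2$ there is $\eps_k>0$ such that, for large $d$, a linear space that approximates all of $\cB_0$ within $\eps_k$ has dimension greater than $\frac12\binom dk$.
\end{theorem}

\begin{remark}
Let $\Omega$ be the convex hull of $\{\w(f):f\in\cB_0\}$. For Gaussian inputs and arbitrary labels, $\Omega$ contains a model within $\eps$ in loss of any given network in $\cB_0$. By~\eqref{eq:barrier}, every barrier of every group in $\Omega$ is at most $2\eps$. Yet $F$ has only $O_\eps(d^3)$ parameters. So for large $d$, every model that is affine in $\w$ differs from $F$ by at least $\eps_4-\eps$ somewhere on $\Omega$. Averaging can therefore match ensembling to any fixed accuracy on a convex set while every linearization has constant error.
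\end{remark}

\section{Methods}\label{sec:methods}

\subsection{FedTail: Storing Predictions in Cauchy Scales}

\textbf{A network as a difference of $\ell_1$ norms.} For $f$ as in~\eqref{eq:class}, let $A^+$ and $A^-$ have the rows $|v_k|(u_k,b_k)$ with $v_k>0$ and $v_k<0$, respectively. Let $a=\frac12\sum_kv_k(u_k,b_k)$. Since $\sigma(t)=(t+|t|)/2$,
\begin{equation}\label{eq:l1}
f(x)=a\cdot\bar x+\tfrac12\|A^+\bar x\|_1-\tfrac12\|A^-\bar x\|_1,
\qquad \|A^\pm\bar x\|_1\le1\ \text{ on }\X .
\end{equation}

\textbf{Shared constants.} Let $\phi(t)=\sigma(t-2)-\sigma(t-3)$, $\alpha=\pi^{-1}\log(3/2)$ and $n=\lceil\log_2m\rceil$. For $l\in[n]$, put
\[
t_l=\frac{(2l-1)\pi}{2n},\qquad \eta_l=\sin t_l,\qquad
\gamma_l=\frac{(-1)^{l-1}}{2n\sin^2(t_l/2)},\qquad m_l=\lceil m\,l^{-3/2}\rceil .
\]

\textbf{Local encoding.} For each sign $\tau\in\{+,-\}$, each $l\in[n]$ and each $j\in[m_l]$, the client draws a fresh vector $\xi$ of independent standard Cauchy variables and sets $U_{\tau lj}=\eta_l(A^\tau)^\top\xi$. It uploads the network
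\begin{equation}\label{eq:fedtail}
F(\w,x)=\sigma(a\cdot\bar x)-\sigma(-a\cdot\bar x)
+\sum_{\tau,l,j}\frac{\tau\gamma_l}{2\alpha m_l}\,\phi(U_{\tau lj}\cdot\bar x).
\end{equation}
The width is $2+4\sum_lm_l\le16m$. The output weights and the thresholds $2$ and $3$ are common to all clients. They form the anchor, and averaging leaves them unchanged. The encoding amounts to multiplying the first layer by a Cauchy matrix, and it uses no data.

\subsection{FedTail+: Sampling Clients by Averaging}

A deep network has no representation like~\eqref{eq:l1}. Instead, we use that a sum of heavy-tailed terms is often dominated by a single term. Fix integers $q,n$, and put $J=qn$ and $\eta=2^{-q/4}$.

\textbf{Local encoding.} Independently for each copy $j\in[J]$, client $i$ draws a level $k\ge1$ with probability $2^{-k}$. It sets $A_{ij}=2^k$ if $k\equiv j\pmod q$, and $A_{ij}=0$ otherwise. It also draws independent uniform signs $s_{ij0},\dots,s_{ijq}$. Copy $j$ receives the parameters $s_{ij0}A_{ij}\theta_i$. The numbers $s_{ijl}A_{ij}$ are stored as biases, using $z=\sigma(z)-\sigma(-z)$. After uniform averaging, copy $j$ has parameters and stored numbers
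\[
\bar\theta_j=\frac1K\sum_is_{ij0}A_{ij}\theta_i,\qquad
z_{jl}=\frac1K\sum_is_{ijl}A_{ij}\quad(0\le l\le q).
\]

\textbf{The head as anchor.} If one client dominates copy $j$, then all $|z_{jl}|$ are nearly equal. The head tests this with the gate
\begin{equation}\label{eq:gate}
g_j=\sigma\Big(1-2\sigma(\tfrac32-z_{j0})-2\sigma(z_{j0}-\tfrac92)
-\frac2\eta\sum_{l=1}^q\sigma\big(\big||z_{jl}|-z_{j0}\big|-\tfrac\eta2\big)\Big).
\end{equation}
Let $y_j=G(\bar\theta_j,x)$, and let $\beta_j$ be the projection of $z_{j0}$ onto $[1,5]$. Up to error $1/J$, the head outputs
\begin{equation}\label{eq:head}
Y=\frac{\sum_jg_j\clip(y_j/\beta_j^L)}{\max\{1,\sum_jg_j\}} .
\end{equation}
Apart from the stored numbers, its weights are the same for all clients. Neither the head nor the encoding depends on $K$.

\section{Conclusion}\label{sec:conclusion}

A common anchor is enough to connect any number of heterogeneous networks at a fixed size. For two-layer networks the cost in width is logarithmic. The main cost is heavy-tailed weights, which a guarantee for all test distributions requires. For Gaussian inputs, bounded weights suffice and all models can share one convex region.

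These results concern networks that are re-encoded after training. They do not show that SGD or the connectivity loss of~\cite{gucci} finds such weights. We work in exact arithmetic and have not optimized constants, and $C(\eps)$ in Theorem~\ref{thm:basin} is at least exponential in $1/\eps$ in our construction. Whether that theorem extends to every input distribution at polynomial width remains open.

\appendix
\section{Proof}\label{app:proof}

We use the following classical results.
\begin{itemize}[leftmargin=*]
\item \textbf{Riesz's formula}~\cite{dl}. A trigonometric polynomial $T$ of degree at most $n$ satisfies
$T'(0)=\frac1{4n}\sum_{l=1}^{2n}(-1)^{l-1}T(t_l)/\sin^2(t_l/2)$, where $t_l=(2l-1)\pi/(2n)$.
\item \textbf{Bernstein's bound}~\cite{bernstein}. There is $\beta_0\in(0,1)$ such that every polynomial of degree at most $n$, where $n\ge1$, has uniform distance at least $\beta_0/n$ from $|t|$ on $[-1,1]$.
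\item \textbf{The VC inequality}~\cite{vershynin}. For $N$ i.i.d.\ samples and a class of sets of VC dimension at most $V$, the expected largest deviation of an empirical frequency from its probability is at most $C\sqrt{V/N}$.
\item \textbf{Bonami's inequality}~\cite{odonnell}. A polynomial $Z$ of degree at most two in independent uniform signs satisfies $\E Z^4\le81(\E Z^2)^2$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:shallow}}

Each weight is a constant plus a finite linear combination of Cauchy variables, which gives the moment claim. Since $\sin(t/2)\ge t/\pi$ on $[0,\pi]$,
\begin{equation}\label{eq:coef}
|\gamma_l|\le2n/l^2,\qquad \sum_l|\gamma_l|\le4n,\qquad 0<\eta_l\le\min\{1,\pi l/n\}.
\end{equation}

\textbf{Law of the fused network.} The fused network has the form~\eqref{eq:fedtail} with $a=\sum_i\lambda_ia_i$ and $U_{\tau lj}=\sum_i\lambda_iU^{(i)}_{\tau lj}$. For independent standard Cauchy variables, $\sum_kr_k\xi_k$ has the law of $\|r\|_1\zeta$, where $\zeta$ is standard Cauchy. Hence the variables $U_{\tau lj}\cdot\bar x$ are independent, and
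\[
U_{\tau lj}\cdot\bar x\ \overset{\rm law}=\ \eta_ls^\tau\zeta,\qquad
s^\tau=\sum_i\lambda_i\|A_i^\tau\bar x\|_1\in[0,1].
\]
By~\eqref{eq:l1}, $f_\lambda(x)=a\cdot\bar x+(s^+-s^-)/2$.

\textbf{Bias.} For $0\le s\le1$,
\[
H(s):=\E\phi(s\zeta)=\int_2^3\P(s\zeta>t)\,dt=\frac1\pi\int_2^3\arctan(s/t)\,dt .
\]
Let $H_n$ be the Taylor polynomial of the last expression up to degree $n$. It is odd, $H_n'(0)=\alpha$, and $|H-H_n|\le2^{-n}$ on $[0,1]$. Apply Riesz's formula to $T(t)=H_n(s\sin t)$. The terms $l$ and $2n+1-l$ are equal, so $\sum_{l=1}^n\gamma_lH_n(\eta_ls)=\alpha s$. Therefore
\[
\Big|\sum_l\gamma_lH(\eta_ls)-\alpha s\Big|\le4n2^{-n},
\qquad\text{and so}\qquad|\E\Delta_\lambda(x)|\le\frac{4n}{\alpha m}.
\]

\textbf{Variance.} We have $\E\phi(\eta_ls\zeta)^2\le\P(\eta_l\zeta>2)\le\eta_l/(2\pi)\le l/(2n)$. By independence and~\eqref{eq:coef},
\[
\operatorname{Var}\Delta_\lambda(x)\le2\sum_l\frac{\gamma_l^2}{4\alpha^2m_l}\cdot\frac l{2n}
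\le\frac n{\alpha^2m}\sum_ll^{-3/2}\le\frac{Cn}m .
\]
Since $n\le m$, this proves (a).

\textbf{Uniform bounds.} Fix $\tau$ and $l$. The tuples $(U^{(i)}_{\tau lj})_{i\le K}$ are i.i.d.\ in $j$. The fused pre-activation is the inner product of this tuple with $\lambda\otimes\bar x$. For $\lambda\in S$, these vectors span a space of dimension at most $V$, where $V=k$ if $x$ is fixed and $V=k(d+1)$ if $x$ varies. The corresponding half-spaces have VC dimension at most $V+1$. Since $\phi(z)=\int_2^3\mathbf 1\{z>t\}\,dt$, the VC inequality gives
\[
\E\sup|\Delta_\lambda(x)-\E\Delta_\lambda(x)|
\le C\sum_l|\gamma_l|\sqrt{\frac V{m_l}}
\le Cn\sqrt{\frac Vm}\sum_ll^{-5/4}.
\]
Adding the bias proves (b).\qed

\subsection{Proof of Proposition~\ref{prop:width}}

Let $q$ be the largest integer with $\delta:=2^{-q/2}/(8q^2)>\eps$. Then $q\le2\log_2(1/\eps)\le d$, and $N:=2^q\ge c\eps^{-2}/\log^4(1/\eps)$. Consider the $N$ inputs $x=z/\sqrt q$ with $z\in\{0,1\}^q$, padded with zeros. For integers $0\le t\le q$,
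\[
(-1)^t=\sigma(1)-2\sigma(t)+4\sum_{k=1}^{q-1}(-1)^{k+1}\sigma(t-k).
\]
Taking $t=\sqrt q\sum_{j\in S}x_j$ represents any parity of $z$ with path norm at most $8q^2$. A function $g:\{0,1\}^q\to\{\pm1\}$ has Fourier $\ell_1$ norm at most $2^{q/2}$. So $\delta g$ is the restriction of a network in $\cB$.

By faithfulness, some encoding of this network has the sign of $g$ on at least $9N/10$ inputs. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points. The architecture therefore realizes at least $2^{N/2}$ sign patterns, and Sauer's lemma shows that its VC dimension on $\R^q$ is at least $cN$. At width $h$, this dimension is $O(hq\log(hq))$~\cite{bhlm}. Thus $h\ge cN/q^2$.\qed

\subsection{Proof of Theorem~\ref{thm:deep}}

We take $q$ and $n$ larger than suitable absolute constants. The moment claim follows from $\P(A_{ij}>t)\le2/t$.

\textbf{Size of the head.} Each gate~\eqref{eq:gate} is computed exactly with $O(q)$ units and bounded depth. For every $y\in\R$, the function $\beta\mapsto\clip(y/\beta^L)$ is $L$-Lipschitz on $[1,5]$. It is therefore within $\delta$ of $\sum_kh_k(\beta)\clip(y/b_k^L)$, where the $h_k$ are the hat functions of a uniform grid $(b_k)$ with $O(L/\delta)$ points. Each factor is bounded and is computed exactly by $O(1)$ units. It remains to multiply numbers bounded by $O(J)$ and to take a reciprocal on $[1,J]$. Piecewise linear interpolation of $t^2$ and $1/t$ does this to accuracy $\delta$ with $\operatorname{poly}(J/\delta)$ units. Taking $\delta=1/\operatorname{poly}(L,J)$ gives a head of the stated size that is within $1/J$ of~\eqref{eq:head} on all inputs.

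In the next three steps, fix a copy $j$ and drop it from the notation. Put $a_i=A_{ij}/K$. Let $I$ maximize $a_i$, with ties broken uniformly at random, and let $r^2=\sum_{i\ne I}a_i^2$. The gate takes values in $[0,1]$ and satisfies
\begin{align*}
g>0\ &\Longrightarrow\ z_0\in[1,5]\ \text{ and }\ \big||z_l|-z_0\big|\le\eta\ \text{ for all }l\in[q],\\
g=1\ &\Longleftarrow\ z_0\in[\tfrac32,\tfrac92]\ \text{ and }\ \big||z_l|-z_0\big|\le\eta/2\ \text{ for all }l\in[q].
\end{align*}

\textbf{Step 1: the dominant client is uniform.} The tuples $(a_i,s_{i0},\dots,s_{iq})$ are i.i.d., and $g$ is a symmetric function of them. Hence $I$ is uniform on $[K]$ and independent of $g$.

\textbf{Step 2: many gates open.} Choose $k_*$ with $2K\le2^{k_*}<4K$, and suppose that $j\equiv k_*\pmod q$. There are $n$ such copies. Put $\rho=K2^{-k_*}\in(\frac14,\frac12]$. With probability at least $\rho(1-\rho)/2\ge3/32$, exactly one client has level $k_*$ and its sign $s_{i0}$ is positive. The probability that some $A_{ij}$ exceeds $2^{k_*}$ is at most $K2^{-k_*-q+1}\le2^{-q}$. The contribution of the lower levels to each $z_l$ has mean zero and variance at most
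\[
\frac1K\sum_{k\le k_*-q}2^{-k}4^k\le8\cdot2^{-q}.
\]
By Chebyshev's inequality, all $q+1$ contributions have absolute value at most $\eta/4$, except with probability $128(q+1)2^{-q/2}$. When the first event occurs and neither exception does, $g=1$, because $2^{k_*}/K\in[2,4)$. For large $q$, this gives $\P(g=1)\ge1/16$.

\textbf{Step 3: an open gate reports one client.} Now let $j$ be arbitrary. Condition on $(a_i)$, on $I$ and on $z_0=t\in[1,5]$. The variables $z_1,\dots,z_q$ remain independent. For $l\ge1$, put $Z=z_l^2-t^2$ and $S=\sum_ia_i^2$. Then
\[
\E Z^2=(S-t^2)^2+2\sum_ia_i^2(S-a_i^2)\ge(S-t^2)^2+2Sr^2\ge\min\{r^2,1/4\},
\]
where the last step separates the cases $S\ge1/2$ and $S<1/2$. Suppose that $r\ge16\eta$. For large $q$ we get $\E Z^2\ge256\eta^2$. The inequalities of Bonami and Paley--Zygmund then give $\P(|Z|>11\eta)\ge1/324$. On the other hand, $||z_l|-t|\le\eta$ implies $|Z|\le11\eta$. Hence
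\[
\P(g>0,\ r\ge16\eta)\le(323/324)^q .
\]

Next, condition only on $(a_i)$ and $I$. The vector
\[
\bar\theta-z_0\theta_I=\sum_{i\ne I}s_{i0}a_i(\theta_i-\theta_I)
\]
has expected norm at most $r\operatorname{diam}\Theta$. If $g>0$, then $\beta=z_0\ge1$, and homogeneity gives $y/\beta^L=G(\bar\theta/z_0,x)$. Splitting according to whether $r<16\eta$, we obtain
\begin{equation}\label{eq:sound}
\E\big[g\,|\clip(y/\beta^L)-G(\theta_I,x)|\big]\le16\eta\kappa+2(323/324)^q\le C\kappa e^{-cq}.
\end{equation}

\textbf{Step 4: averaging the copies.} Let $\Sigma=\sum_jg_j$. The copies are independent, so Step 2 and Chernoff's bound give $\P(\Sigma<n/32)\le e^{-n/128}$. Given all the gates, the $I_j$ are independent and uniform by Step 1. If $\Sigma\ge n/32\ge1$, then $\Sigma^{-1}\sum_jg_jG(\theta_{I_j},x)$ has conditional mean $\bar f=K^{-1}\sum_iG(\theta_i,x)$. Its conditional variance is at most $\Sigma^{-2}\sum_jg_j^2\le32/n$. Since $|Y|\le1$, summing~\eqref{eq:sound} over the $qn$ copies yields
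\[
\E|Y-\bar f|\le2e^{-n/128}+\sqrt{32/n}+Cq\kappa e^{-cq}.
\]
Add the error $1/J$ of the head. Taking $n=\lceil C\eps^{-2}\rceil$ and $q=\lceil C\log(\kappa/\eps)\rceil$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $Q=\{\pm d^{-1/2}\}^d$, with the uniform measure. The hard instances use only the single neurons $f_u(x)=\sigma(u\cdot x)$ with $u\in Q$. Put $c_0=\beta_0/14$.

\begin{lemma}\label{lem:kernels}
For $\eps\le c_0$ and $d\ge\eps^{-2}$, there are Markov kernels $T_0,T_1$ on $Q$ such that $\|T_0-T_1\|_{L^2\to L^2}\le N_\eps^{-1/2}$ and
\[
\sum_{u\in Q}(T_0-T_1)(x,u)\,f_u(x)\ge5\eps\qquad\text{for every }x\in Q .
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor c_0/\eps\rfloor\ge c_0/(2\eps)$. By Bernstein's bound, $\sigma$ has distance at least $\beta_0/(4n)$ from the polynomials of degree at most $n$ on $[-\frac12,\frac12]$. By duality, there is a signed measure $\nu$ of total variation $2$ on this interval that annihilates these polynomials and has $\int\sigma\,d\nu\ge\beta_0/(2n)\ge7\eps$. It annihilates constants, so $\nu=\nu_0-\nu_1$ for probability measures $\nu_0,\nu_1$.

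To sample $u$ from $T_b(x,\cdot)$, draw $\rho\sim\nu_b$ and flip each coordinate of $x$ independently with probability $(1-\rho)/2$. The Walsh characters of degree $k$ are eigenfunctions of $T_0-T_1$ with eigenvalue $\int\rho^k\,d\nu$. This is zero for $k\le n$, and has absolute value at most $2^{-n}\le N_\eps^{-1/2}$ for $k>n$. Given $\rho$, the variable $u\cdot x$ has mean $\rho$ and variance at most $1/d\le\eps^2$. So $\E[f_u(x)\mid\rho]$ is within $\eps$ of $\sigma(\rho)$, and the gap is at least $7\eps-2\eps$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $(f_u)$ be a finite family of functions and let $\w_u\in\R^P$. Suppose that
\[
\Big|F\Big(\sum_u\lambda_u\w_u,x\Big)-\sum_u\lambda_uf_u(x)\Big|\le\eps
\]
for all $x$ and all probability vectors $\lambda$. Then there are $\varphi_0(x)\in\R$ and $\varphi(x)\in\R^P$ such that $|f_u(x)-\varphi_0(x)-\varphi(x)\cdot\w_u|\le\eps$ for all $u$ and $x$.
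\end{lemma}

\begin{proof}
Fix $x$. Let $V$ be the span of the constant vector and the $P$ coordinate vectors of $u\mapsto\w_u$. If $\nu\perp V$ and $\|\nu\|_1=2$, then $\nu=\lambda-\lambda'$ for probability vectors with $\sum_u\lambda_u\w_u=\sum_u\lambda'_u\w_u$. The hypothesis gives $|\sum_u\nu_uf_u(x)|\le2\eps$. By duality between $\ell_1$ and $\ell_\infty$, the vector $(f_u(x))_u$ is within $\eps$ of $V$ in $\ell_\infty$.
\end{proof}

\textbf{Proof of (a).} Let $\w_u$ be the mean encoding of $f_u$. Fix a rational probability vector $\lambda$ on $Q$. Give $f_u$ to $K\lambda_u$ clients, and let $K\to\infty$ along multiples of the common denominator. By the law of large numbers, the fused weights converge in probability to $\sum_u\lambda_u\w_u$. Faithfulness and continuity give the hypothesis of Lemma~\ref{lem:linear}, first for rational $\lambda$ and then for all $\lambda$.

So there is a $Q\times Q$ matrix $A$ of rank at most $P+1$ with $|A(x,u)-f_u(x)|\le\eps$. Its Frobenius norm is at most $2|Q|$, and its nuclear norm is at most $2|Q|\sqrt{P+1}$. Each row of $T_0-T_1$ has $\ell_1$ norm at most $2$. By Lemma~\ref{lem:kernels},
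\[
3\eps|Q|\le\sum_{x,u}(T_0-T_1)(x,u)A(x,u)\le N_\eps^{-1/2}\cdot2|Q|\sqrt{P+1}.
\]
This proves (a).

\textbf{Proof of (b).} Put $M=M_p$ and $K_*=\min\{K,N_\eps\}$. Draw $x$ uniformly from $Q$, independently of $\omega$. For each $b\in\{0,1\}$, draw $u_1,\dots,u_K$ independently from $T_b(x,\cdot)$, and let $W_b$ be the average of the encodings of the $f_{u_i}$. Both groups use the same $x$ and $\omega$.

Truncate each encoding to $\w'=\w\mathbf 1\{\|\w\|\le MK_*^{1/p}\}$. Then
\[
\E\|\w-\w'\|\le MK_*^{1/p-1},\qquad \E\|\w'\|^2\le V^2:=M^2K_*^{2/p-1}.
\]
Let $h_\omega(u)$ be the mean of the truncated encoding of $f_u$ given $\omega$. Given $(x,\omega)$, the truncated encodings of group $b$ are i.i.d.\ with mean $(T_bh_\omega)(x)$. So the expected distance of their average from this mean is at most $V/\sqrt K$. Applying Lemma~\ref{lem:kernels} to each coordinate of $h_\omega$ gives
\[
\E\|((T_0-T_1)h_\omega)(x)\|^2\le V^2/N_\eps .
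\]
Altogether,
\[
\E\|W_0-W_1\|\le2MK_*^{1/p-1}+2VK^{-1/2}+VN_\eps^{-1/2}\le5MK_*^{1/p-1}.
\]
Consider the following four events.
\begin{itemize}[nosep]
\item $\|W_0-W_1\|\le50MK_*^{1/p-1}$. By Markov's inequality, this fails with probability at most $1/10$.
\item $\|W_0\|,\|W_1\|\le10M$. This fails with probability at most $2/10$.
\item Both fused outputs at $x$ are within $\eps$ of their ensembles. By faithfulness, this fails with probability at most $2/10$.
\item Both ensembles at $x$ are within $\eps$ of their means given $x$. By Chebyshev's inequality, this fails with probability at most $2/(4K\eps^2)\le1/10$.
\end{itemize}
With positive probability all four hold. Lemma~\ref{lem:kernels} then gives
\[
\eps\le F(W_0,x)-F(W_1,x)\le\Lambda_{10M}\cdot50MK_*^{1/p-1},
\]
which proves (b).

\textbf{Proof of (c).} For $F(\w,x)=v^\top\sigma(U\bar x)$ we may take $\Lambda_R=2R$ at every width. So (b) gives the lower bound.

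For the upper bound, run FedTail with $m\le C\eps^{-3}$ large enough that $\P(|\Delta_\lambda(x)|>\eps)\le1/20$. The nonzero row norms $r_k$ of $A^\tau$ sum to at most one. For $t>0$, a standard Cauchy variable satisfies
\[
\P(r_k|\xi_k|>t)\le r_k/t,\qquad \E\big[r_k^2\xi_k^2\mathbf 1\{r_k|\xi_k|\le t\}\big]\le r_kt .
\]
A union bound and Chebyshev's inequality for the truncated symmetric sum give $\P(\|U_{\tau lj}\|>t)\le2/t$.

Replace each $U_{\tau lj}$ of norm greater than $T=320mK$ by zero. The clients have at most $8mK$ such vectors in total, so with probability at least $19/20$ none is changed. The new scheme is thus $(K,\eps)$-faithful. Its vectors satisfy $\E\|U_{\tau lj}\|^p\le2pT^{p-1}/(p-1)$. Hence the first layer has $L^p$ norm at most $C_pm^CK^{1-1/p}$, and the output layer has norm at most $Cm^C$. Divide the first layer by $K^{(1-1/p)/2}$ and multiply the output layer by the same factor. This commutes with averaging, leaves all functions unchanged, and gives the upper bound.\qed

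\subsection{Proof of Theorem~\ref{thm:basin}}

For a finitely supported measure $\mu\ge0$ of mass at most one on the unit sphere, let $f_\mu(x)=\int\sigma(\theta\cdot x)\,d\mu(\theta)$. Every $f\in\cB_0$ is a difference $f_{\mu^+}-f_{\mu^-}$. It suffices to construct a network of width $C(\eps)d^2$ whose weights are \emph{affine functions of $\mu$} and which is within $\eps/2$ of $f_\mu$ for every $\mu$. The difference of two such networks then satisfies~\eqref{eq:basin}.

\textbf{Step 1: hashing the sphere.} Fix an integer $r$. For $t\in[T]$, let $h_t(\theta)\in\{\pm1\}^r$ record the signs of the inner products of $\theta$ with $r$ fresh standard Gaussian vectors. Let $D_t(\theta,\theta')$ be the fraction of coordinates in which $h_t(\theta)$ and $h_t(\theta')$ differ. It has mean $\vartheta=\pi^{-1}\arccos(\theta\cdot\theta')$ and variance at most $1/(4r)$.

Both $D_t$ and $D_t^2$ are averages of indicators of Boolean combinations of at most four half-spaces. These classes have VC dimension $O(d)$. By the VC inequality, for $T=\lceil Cr^2d\rceil$ we can fix the hashes so that $T^{-1}\sum_t(D_t-\vartheta)^2\le1/r$ for all pairs $\theta,\theta'$. With $k_t=\cos(\pi D_t)$, this gives
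\begin{equation}\label{eq:hash}
\frac1T\sum_t\big(k_t(\theta,\theta')-\theta\cdot\theta'\big)^2\le\frac{\pi^2}r
\qquad\text{for all }\theta,\theta' .
\end{equation}
For each cell $z\in\{\pm1\}^r$, define
\[
p_{tz}=\mu(h_t=z),\qquad u_{tz}=\int_{h_t=z}\theta\,d\mu(\theta).
\]
These quantities are linear in $\mu$, and $\|u_{tz}\|\le p_{tz}\le1$.

\textbf{Step 2: the cell means determine the function.} For $\|u\|\le1$, let
\[
\psi_u(x)=\E_Z\,\sigma\big(u\cdot x+\sqrt{1-\|u\|^2}\,Z\big),\qquad Z\sim\mathcal N(0,1).
\]
Then $\langle\psi_u,\psi_{u'}\rangle_{\mathcal N}=\mathcal K(u\cdot u')$, where $\mathcal K(\rho)=\E\sigma(Z_1)\sigma(Z_2)$ for standard Gaussians with correlation $\rho$. Since $\mathcal K'(\rho)=(\pi-\arccos\rho)/(2\pi)$, the function $\mathcal K$ is $\frac12$-Lipschitz.

Fix $t$. For $\theta$ in the support of $\mu$ with $h_t(\theta)=z$, put $\hat\theta=u_{tz}/p_{tz}$. Let $\hat f_t=\int\psi_{\hat\theta}\,d\mu(\theta)$. In $L^2(\mu\otimes\mu)$, consider
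\[
A_0=\theta\cdot\theta',\qquad A_1=\theta\cdot\hat\theta',\qquad A_2=\hat\theta\cdot\hat\theta' .
\]
Here $A_1$ is the orthogonal projection of $A_0$ onto the functions of $(\theta,h_t(\theta'))$. Likewise, $A_2$ is its projection onto the smaller space of functions of $(h_t(\theta),h_t(\theta'))$, which contains $k_t$. Thus
\[
\|A_0-A_1\|_2^2+\|A_1-A_2\|_2^2=\|A_0-A_2\|_2^2\le\|A_0-k_t\|_2^2 .
\]
Since $\mu$ has mass at most one, it follows that
\[
\|f_\mu-\hat f_t\|_{\mathcal N}^2
=\iint\big(\mathcal K(A_0)-2\mathcal K(A_1)+\mathcal K(A_2)\big)\,d\mu\,d\mu\le\|A_0-k_t\|_2 .
\]
Put $\Psi(p,a,s)=\E_Z\,\sigma\big(a+\sqrt{\max\{p^2-s^2,0\}}\,Z\big)$. By homogeneity of $\sigma$, we have $\hat f_t(x)=\sum_z\Psi(p_{tz},u_{tz}\cdot x,\|u_{tz}\|)$. Averaging over $t$ and using~\eqref{eq:hash}, we obtain for every $\mu$
\begin{equation}\label{eq:cells}
\Big\|f_\mu-\frac1T\sum_{t,z}\Psi(p_{tz},u_{tz}\cdot x,\|u_{tz}\|)\Big\|_{\mathcal N}^2\le\frac\pi{\sqrt r}.
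\end{equation}

\textbf{Step 3: realizing one cell with affine weights.} Fix $0<\delta<1$. We construct a two-layer network of width $C(\delta)d$, with weights affine in $(p,u)$, that is within $7\delta$ of $\Psi(p,u\cdot x,\|u\|)$ in $\|\cdot\|_{\mathcal N}$ whenever $\|u\|\le p\le1$.

One unit computes $\sigma(u\cdot x)$. The remainder $\Gamma(p,a,s)=\Psi(p,a,s)-\sigma(a)$ is continuous, is even in $a$, and takes values in $[0,1]$ for $p,s\in[0,1]$. Choose $R$ with $\P(|Z|>R)\le\delta^2$. By the Stone--Weierstrass theorem, $\Gamma$ is within $\delta$ on $[0,1]\times[0,R]\times[0,1]$ of a finite linear combination of the functions
\[
\cos(\pi jp)\,\cos(\pi ka/R)\,e^{-ls^2/2},\qquad j,k,l\in\{0,1,2,\dots\}.
\]
This combination is even and $2R$-periodic in $a$, so it is bounded by $2$ for all real $a$. Substituting $a=u\cdot x$ and $s=\|u\|$ gives an error of at most $4\delta$ in $\|\cdot\|_{\mathcal N}$. The combination depends only on $\delta$. Let $S\ge1$ bound the sum of its absolute coefficients.

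Next, $e^{-l\|u\|^2/2}=\E\cos(\sqrt l\,g\cdot u)$ for $g\sim\mathcal N(0,I_d)$. Replace this expectation by an average over independent samples $g_1,\dots,g_N$. By symmetrization and contraction, the expected largest error over $\|u\|\le1$ is at most $C\sqrt{ld/N}$. Also, the matrix with rows $g_i$ has expected operator norm at most $\sqrt N+\sqrt d$~\cite{vershynin}. So with $N\le C(\delta)d$ we can fix the $g_i$ such that, for all $\|u\|\le1$, the error is at most $\delta/S$ for each $l$ that occurs, and $N^{-1}\sum_i(g_i\cdot u)^2\le4$. This adds at most $\delta$ to the error.

A product of three cosines is an average of four cosines. We are therefore left with a finite combination, with absolute coefficients summing to at most $S$, of expressions
\[
\frac1N\sum_{i=1}^N\cos\big(\alpha_1p+\alpha_2\,u\cdot x+\alpha_3\,g_i\cdot u\big),
\]
whose frequencies depend only on $\delta$. For Gaussian $x$ and uniform $i$, the argument of the cosine has second moment at most $C(\delta)$. Replace $\cos$ by a continuous piecewise linear function $\chi$ with finitely many knots, such that $|\chi|\le1$ on $\R$ and $|\chi-\cos|\le\delta/S$ on $[-R',R']$. By the inequalities of Jensen and Chebyshev, the squared error of each expression is at most $(\delta/S)^2+4C(\delta)/R'^2$. For $R'$ large in terms of $\delta$, this adds at most $2\delta$ in total.

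The function $\chi$ is a finite linear combination of ReLUs of affine functions. So each resulting unit has incoming weights and a bias that are affine in $(p,u)$, and a fixed output weight. This completes the construction for one cell.

Now choose $r$ with $\pi/\sqrt r\le\eps^2/16$, and put $\delta=2^{-r}\eps/28$. Substituting Step 3 into~\eqref{eq:cells} gives error at most $\eps/2$ and width at most $T2^rC(\delta)d\le C(\eps)d^2$. The weights are bounded because the $p_{tz}$ and $u_{tz}$ are. This proves~\eqref{eq:basin}.

\textbf{Step 4: linear spaces.} For even $k\ge2$, the $k$-th normalized Hermite coefficient $\hat\sigma_k$ of $\sigma$ is nonzero. Let $\Pi$ be the orthogonal projection onto the span of the $\binom dk$ orthonormal monomials $x_S=\prod_{j\in S}x_j$ with $|S|=k$. For $u\in Q$,
\[
\Pi f_u=\hat\sigma_k\sqrt{k!}\sum_{|S|=k}u_Sx_S .
\]
For uniform $u$, the second moment matrix of this vector is $\hat\sigma_k^2\,k!\,d^{-k}$ times the identity. If $V$ is a linear space with $\dim V\le\frac12\binom dk$, then for large $d$
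\[
\E_u\operatorname{dist}(f_u,V)^2\ge\E_u\operatorname{dist}(\Pi f_u,\Pi V)^2
\ge\frac{\hat\sigma_k^2\,k!}{2d^k}\binom dk>\frac{\hat\sigma_k^2}4 .
\]
So $\eps_k=|\hat\sigma_k|/2$ has the required property.\qed

\section{More Related Works}\label{app:related}

\textbf{Lower bounds.} The two moment-matching priors in Lemma~\ref{lem:kernels} are a standard tool in the estimation of nonsmooth functionals~\cite{cailow}. Passing from polynomial approximation to approximate rank follows the dual method of communication complexity~\cite{sherstov}. That fixed features cannot efficiently approximate all single neurons is well known~\cite{barron,ys}, and Step 4 of the last proof is a version of this fact. Our contribution to the lower bounds is the link between these obstructions and the tails of averaged weights.

\textbf{The convex region.} The hash in the proof of Theorem~\ref{thm:basin} is the random hyperplane hash of~\cite{charikar}. Averaging the neurons of a cell shrinks the variance of their pre-activation, as observed for merged networks by Jordan et al.~\cite{repair}, who correct it by rescaling after fusion. The function $\psi_u$ restores the variance by Gaussian smoothing, and Step 3 builds this correction into the weights before fusion.

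\end{document}
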